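# Infinite Coordination in Learning to Play Nash Equilibrium Most of the Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents repeat a two-by-two game. Each knows only her own payoffs and follows a finite automaton with randomized transitions. Sadzik [13] measured the ex-ante coordination they need by the number of partners required to cover all convergent automata of a given size, and proved it finite for almost sure convergence. We show that it is infinite when play has to be an $\varepsilon$-equilibrium only $1-\delta$ of the time, for $\varepsilon\le1/16$ and $\delta\le1/8$. No finite set of partners suffices, even if they have unlimited memory. Under perfect monitoring this happens with $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ states. If actions are privately and independently misread with a fixed probability in $(0,1/2)$, it happens within a constant factor of the least size at which learning is possible, which we show is $\Theta(\varepsilon^{-2}\sqrt{\log(1/\delta)}+\varepsilon^{-1}\log(1/\delta))$. At these sizes, if all nonzero probabilities must be at least $\lambda$, the measure lies between two powers of $\log(1/\lambda)$ as $\lambda\to0$.

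## 1 Introduction

Suppose that two agents face the same two-by-two game in every period, and that neither knows the other's payoffs. Each delegates her play to a finite automaton. A well-matched pair of automata finds an approximate Nash equilibrium whatever the game, but two automata taken from different well-matched pairs may fail.

Sadzik [13] measured this difficulty by the size of the smallest set of automata that contains a suitable partner for every convergent opponent. For almost sure convergence to an $\varepsilon$-equilibrium, he showed that the measure is more than exponential in $1/\varepsilon$, and that it is finite once the number of states is bounded. He also showed that coordination matters under a weaker criterion, which asks for equilibrium play in a fraction $1-\delta$ of the periods.

We ask how large the measure can be under the weaker criterion. Our main result is that, for small $\varepsilon$ and $\delta$, it is infinite at a fixed number of states. Given any finite list of partners, of any complexity, some convergent automaton of that size fails with all of them. Under perfect monitoring, $O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ states suffice. For fixed $\delta$ this is the order of the automata constructed in [13].

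The motive for the weaker criterion is noise, so we also let each agent privately misread the opponent's action with a fixed probability $\gamma\in(0,1/2)$. Our second result is that the least number of states with which learning is then possible has order

$$\varepsilon^{-2}\sqrt{\log(1/\delta)}+\varepsilon^{-1}\log(1/\delta),$$

with constants depending on $\gamma$. Coordination is already infinite at this order. Thus neither tolerance of noise nor near-minimal complexity reduces the problem to a finite choice.

The two criteria differ for the following reason. Almost sure convergence depends on the transition probabilities only through which of them are positive. Long-run frequencies also depend on their magnitudes. An automaton can therefore announce its payoffs through the *rate* at which it switches a rare signal on and off, and infinitely many rates are available at no cost in states. Our third result shows that arbitrarily small probabilities are essential. If every nonzero probability is at least $\lambda$, the measure is finite, and at the sizes above it grows polylogarithmically in $1/\lambda$.

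The closest earlier results are in [13]. Remark 1 there gives a finite, factorial lower bound under weak convergence, for strategies that rely on noiseless communication. Theorem 4 there considers strategies that combine trembling communication with statistical tests, along a sequence with $\delta\to0$. It shows that mismatched tests keep play out of equilibrium for a fraction of time no smaller than the size of the tremble. It does not fix the complexity or bound the coordination measure, and its noise enters through transitions rather than observations. We borrow from [13] the idea of relabeling the messages that encode payoffs.

Uncoupledness is due to Hart and Mas-Colell [7]. Uncoupled procedures that reach approximate equilibria are given in [3], [6] and [8], and Babichenko [1] determines the number of states needed to reach pure equilibria. Our complexity lower bound uses the flow inequality of Hellman and Cover [9]; see [14] for testing several hypotheses and [2] for a survey. Small exit probabilities and up-and-down counters also come from that literature ([9], [10]). What is specific to our problem is that the source of the data is a second automaton, and the two can store information jointly. This produces the square root above.

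Section 2 sets up the model. Section 3 determines the minimal complexity under noise, Section 4 treats coordination, and Section 5 contains the proofs. We impose no incentive constraints and make no claims about the speed of convergence.

## 2 Framework

A game is a pair $g=(g_1,g_2)$ of functions $\{1,2\}^2\to[0,1]$. We identify a mixed action with the probability of action 1, and write $x$ for agent 1's and $y$ for agent 2's. Let $A_i(z)$ be agent $i$'s payoff from action 1 minus her payoff from action 2 when the opponent plays $z$.

A pair $(x,y)$ is a *supported $\varepsilon$-Nash equilibrium* if every action played with positive probability falls short of a best reply by less than $\varepsilon$. The set of such pairs is $NE_\varepsilon(g)$.

After each round an agent observes her own action and a private signal of the opponent's action. The signal is wrong with probability $\gamma\in[0,1/2)$, independently across agents and rounds. The case $\gamma=0$ is the model of [13].

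**Definition 1** A *learning strategy* $L=(\Omega,s,\phi,\pi)$ consists of a finite state space $\Omega$, a map $s$ from the agent's own payoff functions to starting states, a transition function $\phi:\Omega\times\{1,2\}^2\to\Delta(\Omega)$ that reads her action and signal, and a mixed action $\pi(\omega)$ for each state. Its *complexity* is $|\Omega|$, and the complexity of a pair is the larger of the two. An *unrestricted strategy* is defined in the same way with an arbitrary measurable state space.

All strategies are thus uncoupled. For the mixed actions $(x_t,y_t)$ generated in game $g$, put

$$F_\varepsilon(L_1,L_2,g)=\liminf_{T\to\infty}\frac1T\,\bigl|\{t\le T:(x_t,y_t)\in NE_\varepsilon(g)\}\bigr|.$$

**Definition 2** A pair *$(\varepsilon,\delta)$-converges* if in every game $F_\varepsilon\ge1-\delta$ with probability one. Let $\mathcal P(c)$ be the class of such pairs of complexity at most $c$.

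This is Definition 5 of [13]. We carry over the coordination measure of that paper, allowing a factor of two in both tolerances.

**Definition 3** For a class $\mathcal P$ of $(\varepsilon,\delta)$-convergent pairs, let $\mathcal P_i$ be the set of strategies of agent $i$ that occur in it. Let $Q_i(\mathcal P)$ be the least size of a subset of $\mathcal P_i$ such that every strategy in $\mathcal P_{3-i}$ $(2\varepsilon,2\delta)$-converges with some member of the subset. Put $Q(\mathcal P)=\min\{Q_1(\mathcal P),Q_2(\mathcal P)\}$.

**Example 1** (Biased matching pennies) For $I,J\in[1/4,3/4]$, let $G(I,J)$ be the game with

$$g_1(1,1)=1-I,\qquad g_1(2,2)=I,\qquad g_2(1,2)=1-J,\qquad g_2(2,1)=J,$$

and all other payoffs zero. Then $A_1(y)=y-I$ and $A_2(x)=J-x$.

**Lemma 1** *If $\varepsilon\le1/4$ and $(x,y)\in NE_\varepsilon(G(I,J))$, then $|y-I|<\varepsilon$ and $|x-J|<\varepsilon$.*

Throughout, $C$ denotes a sufficiently large constant that depends only on $\gamma$.

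## 3 Minimal Complexity under Noise

**Theorem 1** *Fix $0<\gamma<1/2$ and $0<\varepsilon,\delta\le1/8$. Put*

$$N=\left\lceil\frac1{4\varepsilon}\right\rceil,\qquad \ell=\frac{\log\frac1{4\delta}}{2\log\frac{1-\gamma}{\gamma}}.$$

*i) Every $(\varepsilon,\delta)$-convergent pair of learning strategies satisfies*

$$|\Omega_1|\,|\Omega_2|\ge\tfrac14N^4\max\{1,\ell\}\qquad\text{and}\qquad|\Omega_1|,|\Omega_2|\ge\tfrac12N\ell.$$

*ii) Some $(\varepsilon,\delta)$-convergent pair has complexity at most $C\bigl(\varepsilon^{-2}\sqrt{\log(1/\delta)}+\varepsilon^{-1}\log(1/\delta)\bigr)$.*

*In particular, the bound in ii) is optimal up to a factor depending only on $\gamma$.*

**Remark 1** By part i), any positive noise level forces complexity at least $1/(32\varepsilon^2)$. Without noise, $O(\varepsilon^{-1}\log(1/\varepsilon))$ states are enough ([13], Theorem 2).

Here is the idea. Under noise no message is final, so the pair must retain both payoff parameters forever. Each agent must also keep estimating the opponent's parameter, which takes about $N\ell$ states. If she stored her own parameter separately, she would use about $N^2\ell$ states in all.

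She can do better. A reliable test needs a clock with about $\ell$ positions, and the *difference* between the two agents' clocks is unaffected by noise. It can hold about $\sqrt\ell$ values for each agent at no extra cost. Part i) shows that nothing more can be saved.

## 4 Coordination

### 4.1 Fixed Complexity

For an integer $r\ge1$ define

$$c_r=\begin{cases}C\bigl(\varepsilon^{-1}\log(1/\varepsilon)+r\varepsilon^{-1}\log(1/\delta)\bigr)&\text{if }\gamma=0,\\[2pt] C\bigl(\varepsilon^{-2}\sqrt{\log(1/\delta)}+r\varepsilon^{-1}\log(1/\delta)\bigr)&\text{if }\gamma>0.\end{cases}$$

**Theorem 2** *Fix $0\le\gamma<1/2$, $0<\varepsilon\le1/16$, $0<\delta\le1/8$, and an integer $r$ with $2\le r\le1/(8\varepsilon)$. For every finite set of unrestricted strategies of agent 2 there is a pair $(L_1,L_2)\in\mathcal P(c_r)$ such that each $M$ in the set has a game $g$ with*

$$E\bigl[F_{1/(4r)}(L_1,M,g)\bigr]\le\frac1r.$$

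*The same holds with the roles of the agents reversed.*

Since $2\varepsilon\le1/(4r)$ and $1/r<1-2\delta$, no such $M$ $(2\varepsilon,2\delta)$-converges with $L_1$.

**Corollary 1** *For $\gamma,\varepsilon,\delta$ as in Theorem 2, $Q(\mathcal P(c))=\infty$ for every $c\ge c_2$.*

**Remark 2** With $r=2$, each partner has a game in which play is even a $1/8$-equilibrium at most half of the time in expectation. With $r=\lfloor1/(8\varepsilon)\rfloor$, the complexity is $O(\varepsilon^{-2}\log(1/\delta))$, and each partner has a game in which the expected frequency of $2\varepsilon$-equilibrium is at most $16\varepsilon$.

**Remark 3** For each number of partners, the proof draws $(L_1,L_2)$ from a finite family. So the measure is also unbounded over finite subclasses of $\mathcal P(c_2)$, and Lemma 1 of [13] has no analogue for this criterion.

In the proof, a codebook assigns a switching rate to each of $r$ payoff functions. A partner's behavior depends on the rate he faces but not on the codebook behind it. Finitely many partners cannot tell infinitely many rates apart in all the required ways, so some codebook defeats them all. The same pigeonhole argument forces families of perfect hash functions to grow with their domain (see [4]). Unlike Theorem 1 of [13], it does not produce pairwise incompatible strategies.

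### 4.2 Bounded Precision

Let $\mathcal P(c,\lambda)$ consist of the pairs in $\mathcal P(c)$ whose nonzero action and transition probabilities are all at least $\lambda$.

**Theorem 3** *Let $\gamma,\varepsilon,\delta,r$ be as in Theorem 2 and let $c\ge c_r$ be an integer. There are $B_1,B_2>0$, independent of $\lambda$, such that for all sufficiently small $\lambda$*

$$B_1\left(\log\frac1\lambda\right)^{\lfloor r/2\rfloor}\le Q(\mathcal P(c,\lambda))\le B_2\left(\log\frac1\lambda\right)^{4c^2+2c}.$$

With the other parameters fixed, naming a suitable partner therefore takes $\Theta(\log\log(1/\lambda))$ bits.

## 5 Appendix

We use three standard facts.

**(F1)** Two learning strategies define a Markov chain on $\Omega_1\times\Omega_2$, and the game affects only its starting state. By the ergodic theorem, the pair $(\varepsilon,\delta)$-converges if and only if, in every game $g$, the stationary distribution of every reachable recurrent class gives probability at least $1-\delta$ to play in $NE_\varepsilon(g)$.

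**(F2)** In a finite irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree ([5], Chapter 6).

**(F3)** If $Z_1,Z_2,\dots$ is an adapted sequence with bounded second moments, then $\sum_{k\le K}(Z_k-E[Z_k\mid\text{past}])=o(K)$ almost surely.

**Proof.** (Lemma 1) If $|y-I|\ge\varepsilon$, then $x$ is the pure best reply to $y$, so $|x-J|\ge1/4\ge\varepsilon$. Likewise, if $|x-J|\ge\varepsilon$, then $y$ is the pure best reply to $x$, so $|y-I|\ge\varepsilon$. Either inequality thus yields a pure equilibrium, and the game has none. ■

### 5.1 Theorem 1, part i)

For $k\le N$ let $I_k=1/4+2\varepsilon(k-1)$. These points lie in $[1/4,3/4]$, and the intervals $X_k=(I_k-\varepsilon,I_k+\varepsilon)$ are disjoint.

Let $T_z(\omega,\omega')$ be the probability that agent 1 moves from $\omega$ to $\omega'$ on signal $z$, averaged over her own action. Put $T=T_1+T_2$. Let $\Gamma_1$ be the directed graph of positive entries of $T$, and define $\Gamma_2$ likewise. Whatever the actions, every pair of signals has positive probability. Hence a transition of the joint chain is possible exactly when its two coordinates are edges of $\Gamma_1$ and $\Gamma_2$.

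For each $j\le N$, choose a closed strongly connected component $S_j$ of $\Gamma_1$ that is reachable from agent 1's starting state when $I=I_j$. Choose $S'_k$ in $\Gamma_2$ in the same way for $J=I_k$. Paths can be prolonged inside closed components, so in the game $G(I_j,I_k)$ the closed set $S_j\times S'_k$ is reachable. It contains a reachable recurrent class $R_{jk}$.

By (F1) and Lemma 1, the stationary distribution of $R_{jk}$ gives probability at least $1-\delta>1/2$ to $\{x\in X_k,\ y\in X_j\}$. The $N^2$ classes $R_{jk}$ are therefore distinct.

Write $\tau(S)$ for the period of a component. Sums over $S,S'$ below range over the distinct components among the $S_j$ and among the $S'_k$.

**Claim 1.** $\sum_{S,S'}\gcd(\tau(S),\tau(S'))\ge N^2$.

(Proof Claim 1) It suffices to recall why $S\times S'$ contains at most $\gcd(\tau(S),\tau(S'))$ recurrent classes (cf. [11]). Number the cyclic classes of each component consecutively. For large $t$, a pair of states with cyclic indices $(i,i')$ leads in $t$ steps to every pair with indices $(i+t,i'+t)$. By the Chinese remainder theorem, all pairs with the same value of $i-i'$ modulo the gcd communicate.

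**Claim 2.** Every chosen component $S$ satisfies $|S|\ge\frac N2\max\{\tau(S),\ell\}$.

(Proof Claim 2) By symmetry let $S=S_j$. Let $\psi_k$ be the marginal on $S$ of the stationary distribution of $R_{jk}$. Given any joint state, each signal has probability in $[\gamma,1-\gamma]$. So $\psi_k$ is stationary for a transition matrix on $S$ that lies entrywise between $\gamma T$ and $(1-\gamma)T$. In particular, $\psi_k$ is positive on $S$ and gives mass $1/\tau(S)$ to each cyclic class.

Let $E_k$ be the set of states of $S$ whose mixed action is in $X_k$. These sets are disjoint and $\psi_k(E_k)\ge1-\delta$. Each therefore meets at least half of the cyclic classes, which gives $|S|\ge N\tau(S)/2$.

For the second bound we apply the argument of Hellman and Cover [9] to the odds $o_k=\psi_k/\chi_k$, where $\chi_k=\sum_{k'\ne k}\psi_{k'}$. Let $\Lambda=(1-\gamma)/\gamma$, and let $\alpha>\beta$ be consecutive values of $o_k$. Split $S$ into $S^+=\{o_k\ge\alpha\}$ and $S^-=\{o_k\le\beta\}$. Let $t(\omega)$ be the total $T$-weight from $\omega$ to the other part.

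Stationary flows across the split are equal in the two directions. Hence, for every $k'$, the sums $\sum_{S^+}\psi_{k'}t$ and $\sum_{S^-}\psi_{k'}t$ are positive and within a factor $\Lambda$ of each other. It follows that

$$\alpha\sum_{S^+}\chi_kt\le\sum_{S^+}\psi_kt\le\Lambda\sum_{S^-}\psi_kt\le\Lambda\beta\sum_{S^-}\chi_kt\le\Lambda^2\beta\sum_{S^+}\chi_kt.$$

Thus $\alpha\le\Lambda^2\beta$.

Since $\sum_k\chi_k(E_k)\le N\delta$, at least $N/2$ indices $k$ satisfy $\chi_k(E_k)\le2\delta$. For each of them $\max o_k\ge1/(4\delta)$, while $\min o_k\le1/(N-1)\le1$. So $o_k>1$ at no fewer than $\ell$ states. No state has $o_k>1$ for two different $k$. Hence $|S|\ge N\ell/2$, which proves Claim 2.

Claim 2 gives $|\Omega_i|\ge N\ell/2$. Combining the two claims,

$$|\Omega_1||\Omega_2|\ge\sum_{S,S'}|S||S'|\ge\frac{N^2}4\max\{1,\ell\}\sum_{S,S'}\gcd(\tau(S),\tau(S'))\ge\frac{N^4}4\max\{1,\ell\}.\qquad■$$

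### 5.2 The Construction and Theorem 1, part ii)

Fix $\varepsilon,\delta\le1/8$ and an integer $1\le r\le1/(8\varepsilon)$. Steps 1 to 5 describe the strategies for $\gamma>0$. Step 6 makes them smaller when $\gamma=0$.

**Step 1. Parameters.** Put $q=\delta/60$, $p=q^2$ and

$$\rho=\max\left\{\left(\frac{\gamma}{1-\gamma}\right)^{2/3},\ \frac1{4(1-\gamma)^2}\right\}<1.$$

By Bertrand's postulate there are odd primes $P_1<P_2$, both of order $\sqrt{\log(1/\delta)}$ with constants depending on $\gamma$, such that $d=P_1P_2$ satisfies $6d\rho^d\le q^3$. Let

$$\sigma=(1-\gamma)^{2d},\qquad\eta=\rho^{2d}16^{-d},\qquad\theta=\frac\eta{4d}.$$

Since $\sigma\ge4^{-d}$,

$$\rho^d\le p,\qquad\eta\le p^2\sigma^2,\qquad\eta\le\rho^d\sigma.\tag{1}$$

**Step 2. Encoding payoffs.** Let $n=\lfloor1/\varepsilon\rfloor+1$ and $z_k=(2k-1)/(2n)$ for $k\le n$. Agent $i$'s payoff function has one of four *kinds*:

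- *match*, if $A_i(0)<0<A_i(1)$;
- *mismatch*, if $A_i(0)>0>A_i(1)$;
- otherwise *1* or *2*, naming a weakly dominant action.

For the first two kinds, the *index* is the $k$ such that the root of $A_i$ lies in $((k-1)/n,k/n]$. The slope of $A_i$ is at most 2 in absolute value, so $|A_i(z_k)|\le1/n<\varepsilon$. For the other kinds the index is 1.

Let $m=\max\{r,\lceil n/P_1\rceil\}$ and $U=\lceil n/m\rceil$. Then $U\le P_1$ and $n\le mU\le2n$. Encode the indices injectively as pairs $(j,u)\in\{1,\dots,m\}\times\{0,\dots,U-1\}$. The points

$$I_j^*=\frac14+\frac j{2r},\qquad j=1,\dots,r,$$

are at least $4\varepsilon$ apart, so as roots they have distinct indices. We encode the index of $I^*_j$ as $(j,0)$.

Call (kind, $j$) the agent's *label* and $u$ her *offset*. A *codebook* is an injection from the $4m$ labels to the positive integers. Fix codebooks $f$ for agent 1 and $h$ for agent 2.

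Each agent stores her own label and keeps estimates of the opponent's label and offset. Her *response* is the following mixed action.

- If her own kind is 1 or 2, it is that action.
- Otherwise, if the opponent's estimated kind is 1 or 2, it is her best reply to that action, which her kind determines.
- Otherwise it is $z_k$, where $k$ is the opponent's estimated index, or $1/2$ if the estimates encode no index.

When all estimates are correct, the two responses form a supported $\varepsilon$-Nash equilibrium.

**Step 3. Clocks.** Group the rounds into *ticks* of four. Agent $i$ has a counter modulo $d$ that advances after each tick. It starts at the value congruent to her offset $u_i$ modulo $P_i$ and to $0$ modulo $P_{3-i}$. She does not store $u_i$ anywhere else. Modulo $P_i$, her counter always exceeds the opponent's by $u_i$.

A *block* of an agent consists of $d$ consecutive ticks, beginning when her counter is $0$.

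Steps 4 and 5 describe how agent 1 informs agent 2. The opposite direction runs at the same time, with $h$ and $P_2$ in place of $f$ and $P_1$. All internal randomizations are independent.

**Step 4. The sender.** Agent 1 has a *mode*, on or off, which is initially off. After each tick the mode is redrawn with probability

$$\nu=\theta^{2f(\text{her label})}.$$

A redraw gives "on" with probability $p$.

When off, she plays her response in all four rounds of the tick. When on, she plays the actions $1,2$ and then the pair $W(\alpha)$, where $\alpha$ is her counter. Here $W(\alpha)=(1,2)$ if $\alpha$ is a nonzero square modulo $P_1$, and $W(\alpha)=(2,1)$ otherwise.

**Step 5. The receiver.** Agent 2 can run two sorts of check on one of his blocks.

- A *beacon check* passes if the first two signals of every tick are $1,2$.
- A *$u$-check* passes if the last two signals of every tick are $W(\alpha'+u)$, where $\alpha'$ is his counter.

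Given the counter, a check needs one bit of memory. A *$\mu$-wait* lasts a random number of blocks and ends after each block with probability $\mu$.

List agent 1's labels in the order of their codes $f_1<\dots<f_{4m}$, and put $\kappa=\theta^{2f_{4m}+1}$. Agent 2 starts with fixed arbitrary estimates. From his first block on, he repeats the following two cycles in parallel. Estimates change only between blocks.

*Label cycle.* The estimate is a position $b\le4m$ in the list. He makes a $\kappa$-wait and then chooses one of two trials by a fair coin.

- *Up* (skipped if $b=4m$). He makes a beacon check, a $\theta^{2f_b+1}$-wait, and another beacon check. If both checks pass, $b$ rises by one.
- *Down* (skipped if $b=1$). He makes beacon checks on two consecutive blocks. If both pass, $b$ falls by one with probability $q$.

*Offset cycle.* He draws the estimate $u$ uniformly from $\{0,\dots,U-1\}$, makes a $\kappa$-wait, and then makes a $u$-check. If it passes, he makes a further $\theta\kappa$-wait before the cycle ends.

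This defines a pair $(L_1^{f,h},L_2^{f,h})$. A state records the round within the tick, the counter, the own label, the mode, the two estimates, and a bounded amount of information about the current cycles. The number of states is

$$O(d\cdot m\cdot mU)=O(dmn)=O(n^2P_2+rnd)\le c_r.$$

**Step 6. Perfect monitoring.** When $\gamma=0$, take $m=r$ and $U=\lceil n/r\rceil$ instead. The agents first exchange offsets through shift registers, as in the proof of Theorem 2 of [13].

Each starts with her offset in a register of $\lceil\log_2U\rceil$ bits. For that many rounds she plays the action representing the leading bit, discards that bit, and appends the opponent's action. The register then holds the opponent's offset, and it replaces the offset cycle. Both counters now start at $0$, and everything else is unchanged. The exchange uses $O(n\log n)$ states and the rest uses $O(rnd)$, so the complexity is again at most $c_r$.

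**Lemma 2** *For all codebooks $f$ and $h$, the pair $(L_1^{f,h},L_2^{f,h})$ $(\varepsilon,\delta)$-converges.*

**Proof.** We analyze agent 2's estimates; agent 1's are symmetric. In the variant of Step 6 the offset estimate is always correct after the exchange, and the statements about $u$-checks and offset cycles are not needed.

**Claim 1.** Condition on agent 1's whole sequence of modes, on the internal draws that schedule a check, and on all play before it. If she is on throughout the block, a beacon check and a $u_1$-check each pass with probability $\sigma$, while a $u$-check with $u\ne u_1$ passes with probability at most $\rho^d\sigma$. If she is off throughout, every check passes with probability at most $\rho^d\sigma$.

(Proof Claim 1) The conditioning leaves the action draws and monitoring errors within the block independent. When she is on, the first two checks pass exactly when $2d$ given signals are correct.

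For a wrong offset, recall that the Legendre symbol satisfies

$$\sum_{\alpha\bmod P_1}\left(\frac\alpha{P_1}\right)\left(\frac{\alpha+v}{P_1}\right)=-1\qquad\text{for }v\not\equiv0.$$

Of the $P_1-2$ nonzero terms, $(P_1-1)/2\ge P_1/3$ are therefore negative. A block consists of whole periods of $W$, so the check expects the wrong pair in at least $d/3$ ticks. It passes with probability at most $\sigma(\gamma/(1-\gamma))^{2d/3}\le\rho^d\sigma$.

When she is off, her mixed action is constant within each tick. Given the past, the signals in the tick are i.i.d., so a prescribed pair of unequal signals has probability at most $1/4$. Finally, $4^{-d}\le\rho^d\sigma$.

**Claim 2.** Almost surely, the label estimate is wrong with upper frequency at most $28q$.

(Proof Claim 2) Let $b^*$ be the true position, so that $\nu=\theta^{2f_{b^*}}$. A $\mu$-wait contains a redraw of the mode with probability at most $d\nu/\mu$. It contains none with probability at most $\sum_{t\ge1}\mu(1-\nu)^t\le\mu/\nu$.

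Condition on the past at the start of a cycle and on the choice of trial. Call down trials, and up trials at $b<b^*$, *persistent*. Call up trials at $b\ge b^*$ *refreshed*. Say that the timing is *regular* if

- the initial wait contains a redraw;
- the two checked blocks contain none;
- the middle wait, if there is one, contains none in a persistent trial and at least one in a refreshed trial.

We have $\kappa/\nu\le\theta$ and $\nu\le\theta^2$. For $\mu=\theta^{2f_b+1}$ we have $\nu/\mu\le\theta$ when $b<b^*$, and $\mu/\nu\le\theta$ when $b\ge b^*$. So the timing is irregular with probability at most $\theta+2d\theta^2+d\theta\le\eta$.

Regularity does not depend on the values of the redraws. Given regularity, the mode is constant on each checked block and is on with probability $p$. Its two values are equal in a persistent trial and independent in a refreshed one. By Claim 1 and (1), in a persistent trial both checks pass with probability between

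$$(1-\eta)p\sigma^2\ge\tfrac12p\sigma^2\qquad\text{and}\qquad p\sigma^2+\rho^{2d}\sigma^2+\eta\le2p\sigma^2.$$

In a refreshed trial both pass with probability at most $(p\sigma+\rho^d\sigma)^2+\eta\le5p^2\sigma^2$.

Put $w=p\sigma^2/2$. Given any past, a cycle moves the estimate

- up from $b<b^*$ with probability at least $w/2$;
- up from $b\ge b^*$ with probability at most $5q^2w$;
- down from $b>1$ with probability between $qw/2$ and $2qw$.

Let $n_b$ be the number of the first $K$ cycles spent at $b$. The numbers of moves from $b$ to $b+1$ and from $b+1$ to $b$ differ by at most one. By (F3), almost surely,

$$n_b\le4q\,n_{b+1}+o(K)\quad(b<b^*),\qquad\quad n_{b+1}\le10q\,n_b+o(K)\quad(b\ge b^*).$$

Summing gives $\sum_{b\ne b^*}n_b\le14qK+o(K)$. The length of a cycle has conditional mean between $1/\kappa$ and $2/\kappa$ blocks, and bounded second moment. Another application of (F3) proves the claim.

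**Claim 3.** Almost surely, the offset estimate is wrong with upper frequency at most $q$.

(Proof Claim 3) Condition on the past at the start of a cycle. Except with probability at most $\eta$, the initial wait contains a redraw and the checked block contains none. By Claim 1 and (1), the true offset passes with probability at least $p\sigma/2$, and a wrong one with probability at most $2\rho^d\sigma$.

Measure time in units of $1/(\theta\kappa)$ blocks. The expected time that the cycle spends with a wrong estimate is at most $2\theta+2\rho^d\sigma\le3\rho^d\sigma$. Its expected length is at least $p\sigma/(2U)$. By (F3), the upper frequency is at most $6U\rho^d/p\le q$. This proves Claim 3.

Each agent is on with long-run frequency $p\le q$. Play is a supported $\varepsilon$-Nash equilibrium whenever both are off and all estimates are correct. The remaining rounds have upper frequency at most $2(28q+q+q)=\delta$. ■

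Lemma 2 with $r=1$ proves part ii) of Theorem 1. The last sentence of that theorem follows from i), because $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$ for $\delta\le1/8$.

### 5.3 Theorem 2

Fix a codebook $h$ with values in $\{1,\dots,4m\}$, and put $g^j=G(I_j^*,1/2)$ for $j\le r$. Agent 2 has the same payoffs in all these games.

In $g^j$, agent 1 has label (match, $j$) and offset $0$. Her estimation cycles depend only on $h$, and her response depends on her label only through its kind. Her behavior therefore depends on $f$ and $j$ only through the number $v=f(\text{match},j)$. Call this behavior $L[v]$.

Let $M^1,\dots,M^K$ be the given strategies. For $e\le K$, let $\Phi_j(e,v)$ be the lower frequency of rounds with $|y_t-I^*_j|<1/(4r)$ when $M^e$, with the above payoffs, faces $L[v]$. The $r$ intervals are disjoint, so $\sum_j\Phi_j(e,v)\le1$. Hence there is an index $j(e,v)$ with

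$$E\bigl[\Phi_{j(e,v)}(e,v)\bigr]\le1/r.$$

The vector $(j(1,v),\dots,j(K,v))$ takes at most $r^K$ values. Among the integers $4m<v\le4m+r^{K+1}$ there are therefore $r$ distinct ones, $v_1,\dots,v_r$, with a common vector $(j_1,\dots,j_K)$. Define $f(\text{match},j)=v_j$ for $j\le r$, and give the other labels distinct codes in $\{1,\dots,4m\}$. By Lemma 2, $(L_1^{f,h},L_2^{f,h})\in\mathcal P(c_r)$.

Now fix $e$. In the game $g^{j_e}$, the strategy $L_1^{f,h}$ behaves as $L[v_{j_e}]$, and $j(e,v_{j_e})=j_e$. By Lemma 1,

$$E\bigl[F_{1/(4r)}(L_1^{f,h},M^e,g^{j_e})\bigr]\le E\bigl[\Phi_{j_e}(e,v_{j_e})\bigr]\le1/r.$$

For the reversed roles, use the games $G(1/2,I^*_j)$ and the labels (mismatch, $j$). ■

### 5.4 Theorem 3

We bound $Q_2$; the arguments for $Q_1$ are symmetric.

**Step 1. Lower bound.** Suppose that both codebooks take values at most $V$. A transition in the construction involves a bounded number of independent draws, and each possible outcome of a draw has probability at least $\min\{\theta^{2V+2},p,1/U\}$. Nonzero action probabilities are at least $1/(2n)$. So all nonzero probabilities are at least $e^{-B_0V}$, for some $B_0$ independent of $V$. With $V=\lfloor\log(1/\lambda)/B_0\rfloor$, all these pairs belong to $\mathcal P(c,\lambda)$.

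Keep $h$, $g^j$ and $L[v]$ from Section 5.3, and put $k=\lfloor r/2\rfloor$. For each tuple $(v_1,\dots,v_k)$ of distinct odd numbers strictly between $4m$ and $V$, take a codebook with

$$f(\text{match},2i-1)=v_i,\qquad f(\text{match},2i)=v_i+1\qquad(i\le k),$$

and with all other codes at most $4m$. For large $V$ there are at least $(V/4)^k$ tuples.

Let $M$ be a strategy of agent 2 with at most $c$ states. Against $L[v]$ it generates a chain on at most $c^2$ states whose transition probabilities are affine in $\nu=\theta^{2v}$. Regard $\nu$ as a variable in $(0,1)$. The set of possible transitions does not depend on $\nu$, so we can fix one reachable recurrent class.

Let $\Psi_j(\nu)$ be the stationary probability in that class of $\{|y-I^*_j|<2\varepsilon\}$. These events are disjoint for different $j$. By (F2), $\Psi_j-1/2$ has the sign of a polynomial of degree less than $c^2$.

Suppose that $M$ $(2\varepsilon,2\delta)$-converges with the strategy $L_1^{f,h}$ of a given tuple. By (F1) and Lemma 1, for every $i\le k$,

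$$\Psi_{2i-1}(\theta^{2v_i})\ge1-2\delta>\tfrac12,\qquad\Psi_{2i-1}(\theta^{2v_i+2})\le1-\Psi_{2i}(\theta^{2v_i+2})\le2\delta<\tfrac12.$$

So the polynomial for $j=2i-1$ is nonzero and has a root in $(\theta^{2v_i+2},\theta^{2v_i})$. This leaves at most $c^2$ possible values for each $v_i$. Thus $M$ serves at most $c^{2k}$ tuples, and $Q_2\ge(V/(4c^2))^k$.

**Step 2. Upper bound.** We refine the discretization in Lemma 1 of [13], using the stability of stationary distributions under small relative errors (cf. [12]). By adding unreachable states, assume that every strategy has state space $\{1,\dots,c\}$. Choose $0<\xi\le\varepsilon/4$ with $e^{4\xi c^2}\le2$. Partition the set $[0,1]^4$ of payoff functions into finitely many cubes of side at most $\varepsilon/4$.

The *signature* of a strategy of agent 1 records

- for each of its $4c^2$ transition probabilities and $2c$ action probabilities $w$, whether $w=0$, and if not, the integer $\lfloor\log(1/w)/\xi\rfloor$;
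- for each state, which cubes contain a payoff function that starts in that state.

For small $\lambda$ there are at most $B_2(\log(1/\lambda))^{4c^2+2c}$ signatures. For each signature that occurs in the class, select one pair $(L_1,L_2)\in\mathcal P(c,\lambda)$ in which $L_1$ has it. It suffices to show that every $L_1'$ with the same signature $(2\varepsilon,2\delta)$-converges with $L_2$.

Given a game $(g_1',g_2)$, choose $g_1$ in the cube of $g_1'$ such that $L_1$ with $g_1$ starts in the same state as $L'_1$ with $g'_1$. The chains of $(L_1,L_2)$ and $(L_1',L_2)$ then have the same starting state and the same possible transitions. Their transition probabilities agree within a factor $e^{2\xi}$. By (F2), their stationary distributions on each recurrent class agree within a factor $e^{4\xi c^2}\le2$.

Call a joint state *good* if $(L_1,L_2)$ plays there some $(x,y)\in NE_\varepsilon(g_1,g_2)$. On each reachable recurrent class, the other states have mass at most $\delta$ in the first chain, and hence at most $2\delta$ in the second.

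At a good state, $L_1'$ plays a mixed action $x'$ with the same support as $x$ and with $|x'-x|\le\xi$. Replacing $g_1$ by $g_1'$ changes $A_1(y)$ by at most $\varepsilon/2$. Replacing $x$ by $x'$ changes $A_2$ by at most $2\xi\le\varepsilon/2$. Therefore $(x',y)\in NE_{2\varepsilon}(g_1',g_2)$, and (F1) completes the proof. ■
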